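# Twice the Mean: A Sharp Threshold for the Blind Separation of Many Positive Sources

Claude

*Autonomous unpublished manuscript*

Nonnegative independent component analysis whitens a linear mixture and then rotates it until no output is negative. Given unlimited data and independent well-grounded sources, this is known to recover the sources. In this letter, we determine when the principle survives with many sources, a finite sample, and limited independence. For $n$ sources with a common law, the answer depends on whether a source can reach twice its mean. If it can, the minimizers of the Oja–Plumbley cost separate the sources from $N$ observations as soon as $N/n\to\infty$, and independence is needed only within groups of bounded size. If it cannot, the critical sample size is $e^{(\Gamma+o(1))n}$ for an explicit $\Gamma>0$, and independence is needed within groups of size proportional to $n$. The same threshold decides when random data are sufficiently scattered. Adding penalized biases restores the linear sample size. Finally, we show that for large $n$ the gradient flow of the cost is not globally convergent, even for uniform or exponential sources.

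## 1 Introduction

Consider the noise-free model of independent component analysis (ICA),

$$x=As, \tag{1.1}$$

with an unknown invertible $n\times n$ matrix $A$ and nonnegative sources $s_1,\dots,s_n$ of unit variance. A source is *well grounded* if zero belongs to its support. Whitening without removing the mean reduces $A$ to an orthogonal matrix, and the following result removes the remaining freedom.

**Theorem 1** (Plumbley, 2002). *Let the sources be independent and well grounded. If $U$ is orthogonal and $Us\ge0$ almost surely, then $U$ is a permutation matrix.*

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors. Oja and Plumbley (2004) proposed to find the rotation by gradient descent on

$$J(U)=E\|(Us)^-\|^2. \tag{1.2}$$

They made two further assertions: that uncorrelated sources would do in theorem 1, and that $J$ has no local minima other than the solutions. The prospect of separating sources with nothing but decorrelation and rectification also underlies nonnegative PCA (Plumbley & Oja, 2004) and several models of neural circuits (Pehlevan, Mohan, & Chklovskii, 2017; Lipshutz, Pehlevan, & Chklovskii, 2022).

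Theorem 1 holds because a negative entry of $U$ is exposed when one source is active and all the others nearly vanish. This event involves all $n$ sources at once, and its probability is exponentially small. The theorem therefore leaves open whether positivity can separate many sources from a sample of realistic size.

Our main result, theorem 3, answers this question. Let the sources have a common law with mean $\mu$ and essential supremum $b\le\infty$. If $b\ge2\mu$, a sample of size proportional to $n$ suffices for any fixed accuracy. If $b<2\mu$, there is a sharp transition at $N=e^{\Gamma n}$, where

$$\Gamma=\max_{\theta\ge0}\Big\{-\frac{\theta b}{2}-\log Ee^{-\theta s_1}\Big\}>0 . \tag{1.3}$$

Below the transition, there are outputs that are exactly white and nonnegative on the sample and are still mixtures. No criterion that tests only these two properties can reject them. For example, binary sources that are active 10% of the time need a linear number of observations, while those active 90% of the time need $(5/3+o(1))^n$.

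The same threshold determines how much independence theorem 1 requires (theorem 5). In particular, uncorrelatedness is not enough. The mechanism behind the threshold also produces spurious local minima of $J$ for every source law with a positive bounded density near zero and ten finite moments, once $n$ is large (theorem 6).

The closest finite-sample result known to us is that of Auddy and Yuan (2023). They obtain linear sample complexity for ICA with a specially designed estimator, assuming kurtoses bounded away from zero, and show that maximizing the sample kurtosis fails when $N\ll n^2$. We need no condition on cumulants. Our proofs compare sums of squared output means. A similar comparison, with the range of the sources fully observed, appears in Whittington, Dorrell, Ganguli, and Behrens (2023) and Dorrell et al. (2025). To make it effective on a sample, we adapt the partition method of Montgomery-Smith (1990). Related estimates for random polytopes (Litvak, Pajor, Rudelson, & Tomczak-Jaegermann, 2005) lose a constant factor, which our comparison cannot afford. The use of large deviations to locate an exponential threshold follows Dyer, Füredi, and McDiarmid (1992).

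Section 2 proves a version of theorem 1 that is uniform in the dimension. Section 3 treats finite samples, section 4 dependent sources, and section 5 the gradient flow. Section 6 discusses the limits of the results.

## 2 Prewhitening and the Budget of Means

Unless stated otherwise, the sources are independent and have a common well-grounded law $P$ with unit variance and a finite fifth moment. Positive constants $c,C$ depend only on the source laws and may change from line to line. We write $\xi=s-Es$ and $\operatorname{av}(s)=n^{-1}\sum_js_j$. The error of a source-to-output matrix $G$ is

$$d(G)=n^{-1/2}\min_{\Pi}\|G-\Pi\|_F ,$$

where $\Pi$ runs over the permutation matrices. Allowing signed permutations defines $d_\pm(G)$.

Suppose for now that whitening is exact, so that $y=Us$ with $U$ orthogonal. The output means $m=\mu U\mathbf 1$ satisfy

$$\sum_i m_i^2=n\mu^2 . \tag{2.1}$$

We regard this as a budget. An output that copies a source needs mean $\mu$ to stay nonnegative. An output that copies its negative image $b-s_j$ needs mean $b-\mu$, which is cheaper when $b<2\mu$.

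A rotation has no bias term with which to form $b-s_j$, but the average of many sources can serve as one. Let $R_\varphi$ be block diagonal, with $\lfloor n/3\rfloor$ rotations through an angle $\varphi\in(0,1/4]$ about $(1,1,1)$ and the identity on the remaining coordinates. Since $R_\varphi\mathbf 1=\mathbf 1$, the matrix

$$F_\varphi=\tfrac2n\mathbf 1\mathbf 1^T-R_\varphi$$

is orthogonal. Each row of $R_\varphi$ has $\ell_1$ norm at most $1+2\varphi$, and all but two rows are a fixed distance from the signed coordinate vectors. Also $\|\frac2n\mathbf 1\mathbf 1^T\|_F=2$. Hence, for $b<\infty$,

$$(F_\varphi s)_i\ge2\operatorname{av}(s)-(1+2\varphi)b,\qquad \liminf_{n\to\infty}d_\pm(F_\varphi)>0 . \tag{2.2}$$

If $b<2\mu$ and $\varphi$ is small, these mixed outputs are very rarely negative.

We now show that nothing of the kind can happen when $b\ge2\mu$. The argument will be used in several settings, so we give it in a general form. For the rest of this section, $\xi_1,\dots,\xi_n$ are independent centered variables with laws from a fixed finite family of nondegenerate laws with finite fourth moments. Their variances need not be one. Each law comes with finite numbers $0<\alpha_j\le\nu_j$ such that

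$$\operatorname{ess\,inf}\xi_j\le-\alpha_j,\qquad \operatorname{ess\,sup}\xi_j\ge\nu_j .$$

Let $\alpha_*$ be the smallest $\alpha_j$ and $\nu_*$ the largest $\nu_j$ in the family.

If $Z$ is centered, with $EZ^2=\sigma^2$ and $EZ^4\le K\sigma^4$, then Hölder's inequality gives $EZ^-=\frac12E|Z|\ge\sigma/(2\sqrt K)$. The Paley–Zygmund inequality then gives

$$\Pr\big(Z\le-\sigma/(4\sqrt K)\big)\ge1/(16K). \tag{2.3}$$

Linear combinations of the $\xi_j$ have uniformly bounded kurtosis. So for small $\gamma>0$, we have $\Pr(v^T\xi\le-\gamma\|v\|)\ge\gamma$ for all $n$ and $v$. Fix such a $\gamma$ and an integer $r$ with

$$\gamma\le\alpha_*/2,\qquad r\gamma^2\ge\alpha_*^2+\nu_*^2 . \tag{2.4}$$

Given a unit vector $u$, relabel the coordinates so that $|u_1|\ge|u_2|\ge\cdots$, padding with zeros if necessary. Deal the indices beyond $r$ into the groups $I_\ell=\{r+\ell,2r+\ell,\dots\}$ for $\ell=1,\dots,r$. Put

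$$h_j=\alpha_ju_j^++\nu_ju_j^-,\qquad \sigma_\ell^2=\sum_{j\in I_\ell}u_j^2,\qquad \rho(u)=\sum_{j\le r}h_j+\gamma\sum_{\ell\le r}\sigma_\ell .$$

The next lemma says that $u^T\xi$ comes down to about $-\rho(u)$ with a probability that does not depend on $n$.

**Lemma 1.** *For every $\eta>0$ there is $\pi>0$ such that, for all $n$ and all unit vectors $u$,*

$$\Pr\big(u^T\xi\le-\rho(u)+\eta\big)\ge\pi .$$

*This also holds for $\eta=0$ if every law in the family has $\Pr(\xi_j\le-\alpha_j)>0$ and $\Pr(\xi_j\ge\nu_j)>0$.*

**Proof.** For $j\le r$, let $B_j$ be the event $\xi_j\le-\alpha_j+\eta/r$ if $u_j\ge0$, and the event $\xi_j\ge\nu_j-\eta/r$ otherwise. On $B_j$ we have $u_j\xi_j\le-h_j+\eta/r$. For each group, take the event $\sum_{j\in I_\ell}u_j\xi_j\le-\gamma\sigma_\ell$. These are at most $2r$ independent events, each with probability bounded below, and together they imply the inequality. ∎

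**Lemma 2.** *For any $\gamma>0$ and $r$ satisfying equation 2.4, and any orthogonal $U$ with rows $U_i$,*

$$\sum_i\rho(U_i)^2\ge\sum_j\alpha_j^2+\alpha_*^2\sum_i\big(1-\|U_i\|_\infty^2\big)+\sum_{i,j}(\nu_j^2-\alpha_j^2)(U_{ij}^-)^2 . \tag{2.5}$$

**Proof.** Consider one row $u$, ordered as above, and let $T^2=\sum_{j>r}u_j^2$. Comparing terms shows that $\sigma_1\ge\cdots\ge\sigma_r$ and $u_r^2+\sigma_r^2\ge\sigma_1^2\ge T^2/r$. Thus

$$\Big(\sum_\ell\sigma_\ell\Big)^2\ge rT^2-r^2u_r^2 .$$

Let $X$ be the sum of $|u_ju_l|$ over ordered pairs $j\ne l$ with $j,l\le r$. Then $X\ge r^2u_r^2/2$, since $r\ge2$. Keeping only the pairs that contain the index 1 gives $X\ge2\sum_{j=2}^ru_j^2$. Averaging the two bounds and using equation 2.4, we obtain

$$
\begin{aligned}
\rho(u)^2&\ge\sum_{j\le r}h_j^2+\alpha_*^2X+\gamma^2(rT^2-r^2u_r^2)\\
&\ge\sum_{j\le r}h_j^2+\alpha_*^2\sum_{j=2}^ru_j^2+(\alpha_*^2+\nu_*^2)T^2\\
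&\ge\sum_jh_j^2+\alpha_*^2(1-u_1^2).
\end{aligned}
$$

Now $h_j^2=\alpha_j^2u_j^2+(\nu_j^2-\alpha_j^2)(u_j^-)^2$. Sum over the rows, using that the columns of $U$ have unit length. ∎

We can now state the version of theorem 1 that is uniform in the dimension.

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property, for all $n$. If $U$ is orthogonal, $d_\pm(U)\ge\varepsilon$, and $\|m\|^2\le\sum_j\alpha_j^2+\delta n$, then at least $\delta n$ components of $y=U\xi+m$ satisfy*

$$\Pr(y_i\le-\delta)\ge\delta .$$

*If $\alpha_j<\nu_j$ throughout the family, then $d_\pm$ may be replaced by $d$.*

**Proof.** Rows with $\|U_i\|_\infty^2>1/2$ have their largest entries in distinct columns. Match these rows to those columns, and match the other rows arbitrarily. Two unit vectors have squared distance at most 4, so

$$nd_\pm(U)^2\le8\sum_i(1-\|U_i\|_\infty^2),\qquad nd(U)^2\le8\sum_i\big(1-\|U_i\|_\infty^2+\|U_i^-\|^2\big).$$

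In either case of the theorem, lemma 2 gives $\sum_i\rho(U_i)^2\ge\sum_j\alpha_j^2+c\varepsilon^2n$.

Every $\rho(U_i)$ is at most $R=(\nu_*+\gamma)\sqrt r$. Choose $\eta>0$ with $(4R+1)\eta\le c\varepsilon^2/2$, and call row $i$ *deficient* if $m_i<\rho(U_i)-2\eta$. Every other row satisfies $\rho(U_i)^2\le m_i^2+4R\eta$. If $\delta\le\eta$, there must therefore be at least $c\varepsilon^2n/(2R^2)$ deficient rows. For each of them, lemma 1 gives $\Pr(y_i\le-\eta)\ge\pi$. Take $\delta=\min\{\eta,\pi,c\varepsilon^2/(2R^2)\}$. ∎

## 3 The Cost Function on a Finite Sample

Let $x(t)=As(t)$, $t=1,\dots,N$, be independent observations, with $N>n$. Let $\Sigma$ be the sample covariance matrix of the sources, and let $V=(A\Sigma A^T)^{-1/2}$ be the whitening matrix computed from the data. Since $VA\Sigma^{1/2}$ is orthogonal, whitening followed by a rotation produces exactly the source-to-output matrices

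$$G=U\Sigma^{-1/2},\qquad U\text{ orthogonal}.$$

We call these matrices *admissible*. A *solution* is an admissible matrix that minimizes

$$J_N(G)=\frac1N\sum_{t=1}^N\|(Gs(t))^-\|^2 .$$

A singular $\Sigma$ counts as a failure of the method. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 3.** *Let $n\to\infty$ and $N=N(n)$.*

*(a) If $b>2\mu$, the largest error $d(G)$ of a solution tends to zero in probability if and only if $N/n\to\infty$. If $b=2\mu$, the same holds for $d_\pm(G)$.*

*(b) If $b<2\mu$, $g>\Gamma$, and $N\ge e^{gn}$, the largest error $d(G)$ of a solution tends to zero in probability.*

*(c) If $b<2\mu$ and $0<g<\Gamma$, there is $\varepsilon>0$ with the following property. Whenever $N/n^2\to\infty$ and $N\le e^{gn}$, with high probability there is a solution with $J_N(G)=0$ and $d_\pm(G)\ge\varepsilon$.*

The proof uses two standard facts.

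*Covariance estimation.* For independent unit-variance sources with uniformly bounded fifth moments, $E\|N^{-1}\sum_t\xi(t)\xi(t)^T-I\|\le\varepsilon$ once $N\ge C\varepsilon^{-10}n$, for $0<\varepsilon<1$ (Srivastava & Vershynin, 2013, theorem 1.1 and proposition 1.3). For bounded sources, this operator norm is $O_P(\sqrt{n/N})$ (Vershynin, 2018, theorem 4.6.1). Centering at the sample mean changes the matrix by $O_P(n/N)$. So if $N/n\to\infty$, the whitening error $\omega=\|\Sigma^{-1/2}-I\|$ satisfies

$$\omega=O_P\big((n/N)^{1/10}\big),\qquad\text{and}\qquad\omega=O_P\big(\sqrt{n/N}\big)\ \text{ if }b<\infty. \tag{3.1}$$

*Half-spaces.* Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. By the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet, & Lugosi, 2005, theorem 5.1), every half-space of probability at least $\pi$ contains at least $\pi N/2$ sample points, except on an event of probability at most

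$$4\Big(\frac{2eN}{n+1}\Big)^{n+1}e^{-N\pi/16}. \tag{3.2}$$

We also need a change of measure.

**Lemma 3.** *Let $b<2\mu$ and $g>\Gamma$. There are a law $Q$ equivalent to $P$, with mean $a\in(0,b/2)$, and a number $g'<g$ with the following property. For each $\delta>0$ and all large $n$, every event with $Q^n(B)\ge\delta$ has $P^n(B)\ge e^{-g'n}$.*

**Proof.** Let $dQ_\theta/dP$ be proportional to $e^{-\theta s}$. Because $P$ is well grounded, the mean of $Q_\theta$ decreases continuously and strictly from $\mu$ to 0. It equals $b/2$ at the maximizer in equation 1.3, and there the relative entropy $D(Q_\theta\|P)$ equals $\Gamma$. Take $Q=Q_\theta$ for a slightly larger $\theta$, and choose $D(Q\|P)<g''<g'<g$. By the law of large numbers, $dQ^n/dP^n\le e^{g''n}$ outside a set of $Q^n$-probability $o(1)$. Hence $P^n(B)\ge(\delta-o(1))e^{-g''n}$. ∎

**Proof of theorem 3.** Let $M=N^{-1}\sum_t\|s(t)\|^2=O_P(n)$. The map $y\mapsto y^-$ is 1-Lipschitz, so for every orthogonal $U$,

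$$\big|J_N(U\Sigma^{-1/2})^{1/2}-J_N(U)^{1/2}\big|\le\omega\sqrt M .$$

Compare a solution $G=U\Sigma^{-1/2}$ with the admissible matrix $\Sigma^{-1/2}$. Since $J_N(I)=0$, we get

$$J_N(U)\le4\omega^2M . \tag{3.3}$$

Moreover, $d(G)$ and $d(U)$ differ by at most $\omega$, and the same is true of $d_\pm$.

(a) Suppose that $N/n\to\infty$ and $b>2\mu$. Apply theorem 2 with $\alpha_j=\mu$, a fixed $\nu_j\in(\mu,b-\mu)$, and $m=\mu U\mathbf 1$. The condition on $m$ holds by equation 2.1. The bound 3.2 with $\pi=\delta$ tends to zero. So with high probability, $J_N(U)\ge\delta^4n/2$ simultaneously for all $U$ with $d(U)\ge\varepsilon$. The right side of equation 3.3 is $o_P(n)$, so no such $U$ gives a solution. For $b=2\mu$, use $\nu_j=\mu$ and $d_\pm$.

Conversely, suppose that $n/N$ has a positive limit along a subsequence. The spectrum of $\Sigma$ then converges to the nondegenerate law of Marchenko and Pastur (1967). A positive fraction of the singular values of every admissible $G$ thus stay away from 1, and $G$ is at Frobenius distance of order at least $\sqrt n$ from every orthogonal matrix. This is the high-dimensional form of the prewhitening bound of Cardoso (1994).

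(b) Take $Q$, $a$, and $g'$ from lemma 3. Apply theorem 2 under $Q^n$, with $\xi_j=s_j-a$, $\alpha_j=a$, $\nu_j=b-a>a$, and $m=aU\mathbf 1$. Every $U$ with $d(U)\ge\varepsilon$ has an output with $Q^n((Us)_i\le-\delta)\ge\delta$. This half-space has $P^n$-probability at least $\pi=e^{-g'n}$.

Since $N\pi\ge N^{1-g'/g}$ and $n\le(\log N)/g$, the bound 3.2 tends to zero. So with high probability, $J_N(U)\ge\delta^2e^{-g'n}/2$ for all such $U$. By equation 3.1, the right side of equation 3.3 is $O_P(n^2e^{-gn})$, which is smaller with high probability.

(c) By equation 1.3 and continuity, there are $\theta>0$ and $a>b/2$ with $-\theta a-\log Ee^{-\theta s_1}>g$. Chernoff's inequality and a union bound show that, with high probability, $\operatorname{av}(s(t))\ge a$ for all $t$. Choose $\varphi$ with $(1+2\varphi)b<2a$. By equation 2.2, all entries of all the vectors $F_\varphi s(t)$ exceed a positive constant.

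Replacing $F_\varphi$ by $G=F_\varphi\Sigma^{-1/2}$ changes each entry by at most $\omega b\sqrt n$, which is $o_P(1)$ because $N/n^2\to\infty$. Hence $J_N(G)=0$, while $d_\pm(G)\ge d_\pm(F_\varphi)-\omega$. ∎

The threshold has a simple meaning. The inequality $\operatorname{av}(s)<b/2$ says that $s$ is closer to the origin than to the opposite corner $b\mathbf 1$ of its range. On the exponential scale, $e^{\Gamma n}$ is the waiting time for the first such observation.

The threshold is not an artifact of whitening. A nonnegative sample is called *sufficiently scattered* if every unit vector $u$ with $u^Ts(t)\ge0$ for all $t$ satisfies $\mathbf 1^Tu\ge1$, with equality only for the coordinate vectors. This is a standard hypothesis for uniqueness in nonnegative matrix factorization (Huang, Sidiropoulos, & Swami, 2014; Fu, Huang, & Sidiropoulos, 2018). It requires exact zeros in the data.

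**Corollary 1.** *Assume $\Pr(s_1=0)>0$. If $b>2\mu$, a sample of size $N\ge Cn$ is sufficiently scattered with high probability. If $b<2\mu$, the probability of this tends to one when $N\ge e^{gn}$ with $g>\Gamma$, and to zero when $N\le e^{gn}$ with $g<\Gamma$.*

**Proof.** If $b>2\mu$, put $Q=P$ and $a=\mu$. If $b<2\mu$ and $g>\Gamma$, take them from lemma 3. Apply lemma 1 under $Q^n$ with $\alpha_j=\nu_j=a$ and $\eta=0$. By the bound 3.2, together with lemma 3 in the second case, with high probability each half-space $\{u^Ts\le a\mathbf 1^Tu-\rho(u)\}$ contains a sample point. If $u$ is nonnegative on the sample, the one-row inequality in the proof of lemma 2 then gives

$$\mathbf 1^Tu\ge\rho(u)/a\ge(2-\|u\|_\infty^2)^{1/2},$$

as required. For $g<\Gamma$, the proof of theorem 3(c) shows that with high probability the rows of $F_\varphi$ are nonnegative on the sample. They have unit length and unit sum, and they are not all coordinate vectors. ∎

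The failure in theorem 3(c) comes from a budget that is too large. This suggests making the output means free parameters and charging for them, in the spirit of range-based contrasts (Pham, 2000) and activity penalties (Whittington et al., 2023). With $\bar x$ the sample mean and $\tau=1/\log(N/n)$, minimize

$$\frac1N\sum_t\big\|\big(WV(x(t)-\bar x)+m\big)^-\big\|^2+\tau\|m\|^2 \tag{3.4}$$

over orthogonal $W$ and $m\in\mathbb R^n$.

**Theorem 4.** *Let the sources be independent, with laws from any fixed finite family of nonnegative unit-variance laws with finite fifth moments. They need not be well grounded. If $N/n\to\infty$, then $d_\pm(WVA)\to0$ in probability, uniformly over the minimizers of the cost 3.4.*

**Proof.** Put $\alpha_j=\nu_j=\min(-\operatorname{ess\,inf}\xi_j,\operatorname{ess\,sup}\xi_j)$, which is finite by nonnegativity. There is a diagonal sign matrix $D$ with $D\xi+\alpha\ge0$ almost surely.

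Write $WVA=U\Sigma^{-1/2}$. Replacing $WV(x(t)-\bar x)$ by $U\xi(t)$ changes the square root of the first term in equation 3.4 by at most $\zeta=\omega\sqrt M+\|N^{-1}\sum_t\xi(t)\|$. Equation 3.1 gives $\zeta^2=o_P(\tau n)$.

The choice $U=D$, $m=\alpha$ shows that the minimum is at most $\zeta^2+\tau\|\alpha\|^2$. So every minimizer has

$$\|m\|^2\le\|\alpha\|^2+o_P(n),\qquad \frac1N\sum_t\|(U\xi(t)+m)^-\|^2=o_P(n).$$

Theorem 2 and the bound 3.2 now exclude $d_\pm(U)\ge\varepsilon$, as in the proof of theorem 3(a). ∎

## 4 The Order of Independence

Uncorrelatedness cannot replace independence in theorem 1. Let $s_1,s_2$ be independent and uniform on $[0,1]$, and form $s_3$ by adding their binary digits modulo 2. The three variables are uniform and pairwise independent, and a common scaling gives them unit variance.

The vector $s$ is a nonnegative combination of $(0,1,1)$, $(1,0,1)$, and $(1,1,0)$. It therefore lies in the convex cone $\{\mathbf 1^Ts\ge\sqrt2\|s\|\}$. This cone is contained in the positive orthant and is invariant under rotations about $\mathbf 1$. Every such rotation keeps the outputs nonnegative.

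Call the sources *$k$-wise independent* if any $k$ of them are independent. Let $k(n)\le n$ be the least $k\ge2$ for which the conclusion of theorem 1 holds for all $k$-wise independent sources with marginal law $P$.

**Theorem 5.** *Let $\kappa=E\xi_1^3$. If $b\ge2\mu$, then for all $n$,*

$$k(n)\le25+6\mu^2(1+|\kappa|)^2 .$$

*If $b<2\mu$, then $k(n)\ge cn$ for all large $n$.*

**Proof.** Suppose that $b\ge2\mu$. Put

$$\alpha_j=\nu_j=\mu,\qquad \gamma_0=\frac1{1+|\kappa|},\qquad \gamma=\min(\gamma_0,\mu/2),\qquad r=\lceil2\mu^2/\gamma^2\rceil .$$

Then equation 2.4 holds, and $3r+1$ is at most the stated bound. Let the sources be $(3r+1)$-wise independent, and suppose that $Us\ge0$ almost surely.

Fix a row $u=U_i$. For each group with $\sigma_\ell>0$, put $Z_\ell=\sigma_\ell^{-1}\sum_{j\in I_\ell}u_j\xi_j$. With $B_j$ the events of lemma 1 for some $\eta>0$, define the nonnegative weight

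$$\Phi=\prod_{j\le r}1_{B_j}\prod_\ell(1-\gamma_0Z_\ell)^2 .$$

Squared polynomials are used in a similar way by Tietäväinen (1990) to bound covering radii. Both $\Phi$ and $\Phi\,u^Ts$ expand into sums of integrable terms that involve at most $3r+1$ sources each. Their expectations can therefore be computed as if the sources were fully independent.

In that case the factors of $\Phi$ are independent, and $EZ_\ell=0$, $EZ_\ell^2=1$, $EZ_\ell^3\le|\kappa|$. Hence

$$\frac{E\{Z_\ell(1-\gamma_0Z_\ell)^2\}}{E(1-\gamma_0Z_\ell)^2}\le\frac{-2\gamma_0+\gamma_0^2|\kappa|}{1+\gamma_0^2}=-\frac{\gamma_0+\gamma_0^2}{1+\gamma_0^2}\le-\gamma .$$

It follows that $0\le E\{\Phi\,u^Ts\}/E\Phi\le m_i-\rho(u)+\eta$. Letting $\eta\to0$ gives $m_i\ge\rho(U_i)>0$ for each $i$. Equations 2.1 and 2.5 now force $\|U_i\|_\infty=1$ for each $i$. So $U$ is a signed permutation, and its signs are positive because $m_i>0$.

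Now suppose that $b<2\mu$. Let $\psi$ be the quantile function of $P$, with $\psi(0)=0$. Choose $\varphi>0$ and a prime $q$ with $\mu-b/q>(1+2\varphi)b/2$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and call a word $w\in\mathbb F_q^n$ *bad* if

$$\frac1n\sum_j\psi(w_j/q)<\frac{(1+2\varphi)b}{2}.$$

For a uniform symbol, $E\psi(w_j/q)\ge\mu-b/q$. By Hoeffding's inequality, the fraction of bad words is at most $e^{-\eta n}$ for some $\eta>0$.

Let $k=\lfloor cn\rfloor$, with $c<1/2$ so small that $\binom nkq^{k+1}<e^{\eta n}$ for large $n$. Let $L$ be the least integer with $q^L>\binom nkq^k$. The greedy Gilbert–Varshamov construction gives a matrix $H\in\mathbb F_q^{n\times L}$ in which any $k$ rows are linearly independent, because each new row has to avoid at most $\binom nkq^k$ vectors. Since $q^L<e^{\eta n}$, a union bound over a random shift shows that some coset $w_0+H\mathbb F_q^L$ contains no bad word.

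Draw $w$ uniformly from this coset. Its symbols are uniform and $k$-wise independent. Set $s_j=\psi((w_j+\upsilon_j)/q)$, with further independent uniform variables $\upsilon_j\in(0,1)$. These sources are $k$-wise independent with law $P$, and they always satisfy $2\operatorname{av}(s)\ge(1+2\varphi)b$. By equation 2.2, $F_\varphi s\ge0$, so $k(n)>k$ for large $n$. ∎

## 5 Local Minima of the Gradient Search

We return to independent sources and the population cost 1.2. The convergence proof of Oja and Plumbley (2004) uses the claim that some row of an orthogonal matrix lies, up to sign, in the positive orthant. This is true for $n=2$, but $\frac23\mathbf 1\mathbf 1^T-I$ is a counterexample for $n=3$. The next theorem shows that the conclusion cannot be rescued by restricting it to well-behaved sources. It applies on both sides of the threshold.

**Theorem 6.** *Suppose that $Es_1^{10}<\infty$ and that $ca\le\Pr(s_1\le a)\le Ca$ for small $a>0$. For all large $n$, the cost $J$ has a strict local minimum on the orthogonal group at which $J>0$. At this minimum, one output has correlation $-1+o(1)$ with a source.*

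**Proof.** Index the sources by $0,\dots,p$, with $p=n-1$. Put $\bar e=(0,1,\dots,1)^T/\sqrt p$ and $\bar s=p^{-1}\sum_{j\ge1}s_j$. For $0\le\theta\le\pi/2$, let

$$U(\theta)=e^{\theta K_0}\operatorname{diag}(-1,1,\dots,1),\qquad K_0=e_0\bar e^T-\bar ee_0^T .$$

Write $\beta=\sqrt p\sin\theta$ and $\lambda=\beta^2/p$, so that $\lambda/2\le1-\cos\theta\le\lambda$. The outputs are

$$y_0=\beta\bar s-s_0\cos\theta,\qquad y_j=s_j+\frac\beta ps_0-(1-\cos\theta)\bar s\quad(j\ge1). \tag{5.1}$$

*The minimum along the curve.* If $\beta\le1/2$, then $Ey_0\le-\mu/4$, and so $J\ge\mu^2/16$. If $\beta\ge1/2$, consider for $j\ge1$ the three independent events

$$s_0\le\frac{\mu}{16},\qquad s_j\le\frac{\lambda\mu}{16},\qquad\frac1p\sum_{l\ne0,j}s_l\ge\frac\mu2 . \tag{5.2}$$

Together they have probability at least $c\lambda$ and imply $y_j\le-\lambda\mu/16$. Thus $J\ge cp\lambda^3=c\beta^6/p^2$.

For an upper bound, let $s'=p^{-1}\sum_{l\ge2}s_l$. Equation 5.1 gives $y_1^-\le\lambda s'\,1\{s_1\le2\lambda s'\}$. Integrating over $s_1$ first, we obtain

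$$E(y_1^-)^2\le C\lambda^3,\qquad E\{y_1^-s_l\}\le C\lambda^2\quad(0\le l\le p). \tag{5.3}$$

Also $y_0^-\le(s_0-\beta\bar s)^+$ and $\Pr(\bar s<\mu/2)\le e^{-cp}$. The tenth moment therefore gives $E(y_0^-)^2\le C(\beta^{-8}+e^{-cp})$. At $\beta=p^{1/7}$, these bounds yield $J\le Cp^{-8/7}$.

Consequently, for large $p$, a minimizer $U$ of $J$ along the curve is an interior point, and it satisfies

$$\tfrac12<\beta\le Cp^{1/7},\qquad0<J(U)\le Cp^{-8/7}. \tag{5.4}$$

The correlation of $y_0$ with $s_0$ is $-\cos\theta$, which tends to $-1$.

*Stationarity.* Let $\Lambda=-E\{y^-y^T\}$ at $U$. For skew-symmetric $K$, the derivative of $J$ in the direction $KU$ is $2\operatorname{tr}(K^T\Lambda)$. The matrix $\Lambda$ is invariant under permutations of $1,\dots,p$, so $\Lambda-\Lambda^T$ is a multiple of $K_0$. The derivative in the direction $K_0U$ vanishes. Hence $\Lambda$ is symmetric, and $U$ is stationary on the whole group.

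*Second-order terms.* For real $y$ and $h$, convexity gives

$$((y+h)^-)^2\ge(y^-)^2-2y^-h+h^2\,1\{y<0,\ y+h<0\}.$$

Apply this with $h=((e^K-I)y)_i$. By dominated convergence, for fixed $p$,

$$J(e^KU)-J(U)\ge\sum_iE\{(Ky)_i^2;\,y_i<0\}-\operatorname{tr}(K^T\Lambda K)-o(\|K\|_F^2). \tag{5.5}$$

We first bound the sum from below. For $j\ge1$, write $(Ky)_j=w^Ts$, where $\|w\|$ is the norm of row $j$ of $K$. Since $K_{jj}=0$, the vector $w$ is orthogonal to $U_j$. Since $\|U_j-e_j\|\to0$, it follows that $|w_j|\le\|w\|/2$.

Condition on the first two events in equation 5.2. The sources remain independent, with bounded fourth moments, and all except $s_j$ have variances bounded below. Apply equation 2.3 to the centered version of $w^Ts$ or of $-w^Ts$, according to the sign of the mean. It shows that $|w^Ts|\ge c\|w\|$ with conditional probability at least $c$. The third event has conditional probability $1-o(1)$. Thus

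$$E\{(Ky)_j^2;\,y_j<0\}\ge c\lambda\|w\|^2 .$$

By skew symmetry, rows $1,\dots,p$ carry at least half of $\|K\|_F^2$. So the sum in equation 5.5 is at least $c\lambda\|K\|_F^2$.

It remains to bound the largest eigenvalue of $\Lambda$. On the orthogonal complement of $e_0$ and $\bar e$, the matrix acts as the scalar

$$\Lambda_{11}-\Lambda_{12}=E\{y_1^-(s_2-s_1)\}\le C\lambda^2 .$$

On their span, equations 5.1, 5.3, and 5.4 give

$$\Lambda_{00}\le Cp^{-8/7},\qquad|\bar e^T\Lambda e_0|=\sqrt p\,|E\{y_1^-y_0\}|\le C\sqrt p\,\beta\lambda^2 .$$

Finally, $\bar e^T\Lambda\bar e\le0$, because $\bar e^Ty=s_0\sin\theta+\sqrt p\,\bar s\cos\theta\ge0$.

Now $\lambda\ge1/(4p)$ and $\sqrt p\,\beta\lambda=\beta^3/\sqrt p\to0$. So all eigenvalues of $\Lambda$ are at most $o(\lambda)$ as $p\to\infty$. For large $p$, the right side of equation 5.5 is therefore positive for all sufficiently small $K\ne0$. ∎

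Since $J$ does not increase along its gradient flow, a trajectory that starts close enough to this minimum stays near it. The flow thus fails to reach a permutation from an open set of starting points. Exchanging two outputs gives such a set in each component of the orthogonal group.

## 6 Discussion

Well-groundedness is a condition on the lower end of the range of a source. With many sources, the upper end matters as well, because their average supplies the bias that a rotation lacks. Negative images then compete with the sources for a fixed budget of means, and they are cheaper precisely when $b<2\mu$. This comparison decides between linear and exponential sample size, and between a bounded and a linear order of independence.

The sufficiency in theorem 3(a) holds, with the same proof, for sources drawn from a finite family of laws that all reach twice their means, with $d_\pm$ in place of $d$ if equality occurs. We have determined the exact exponent only for a common law. Our error is an average over the outputs, so it allows a vanishing fraction of them to be wrong.

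Theorems 3 and 4 concern global minimizers and make no claim about the cost of finding them. The local minimum of theorem 6 still nearly separates the sources up to sign, and we have not estimated the probability of reaching it from a random start.
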